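# A Square-Root Threshold for Triangular Multisplittings of Symmetric Positive Definite Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A multisplitting method for the linear complementarity problem (LCP) applies $K$ splittings of the coefficient matrix to the same iterate and combines the results. Such methods are known to converge for symmetric problems under mild conditions. Much less is known about what the additional splittings gain, or whether they gain as much as for linear equations.

In this paper, we study positive definite matrices of order $n$ with unit diagonal and eigenvalues in $[\mu,L]$. The splittings are fixed and must serve every right-hand side. For each such matrix and each $K\le n$, we construct by random sampling $K$ triangular splittings whose plain average halves the objective error, from any feasible point, within $\mu^{-1}(1+\min\{L/K,\,n/K^2\})$ iterations, up to powers of $\log n$. For $K\le\min\{L,\sqrt n\}$ and $\mu\le 1/2$, this is optimal in the worst case, up to such factors, among splittings that satisfy a damping condition and are combined with nonnegative scalar weights. A weaker lower bound covers all regular triangular splittings with bounded scalar weights that preserve feasibility and descent. In that class, for $\mu=1/2$, about $\sqrt n$ splittings are sufficient, and in the worst case necessary, for a polylogarithmic number of iterations. For linear equations, $O(\log n)$ splittings suffice.

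**Keywords:** Linear complementarity problem, multisplitting, coordinate descent, iteration complexity.

**Abbreviated Title:** A threshold for multisplitting

## 1 Introduction

Given a symmetric matrix $M\in R^{n\times n}$ and a vector $q\in R^n$, the problem LCP$(q,M)$ asks for a vector $z$ with

$$Mz+q\ge0,\quad z\ge0,\quad z^T(Mz+q)=0. \tag{1.1}$$

We assume that $n\ge2$ and that $M$ is positive semidefinite. The solutions of (1.1) are then those of

$$\text{minimize}\quad f(z)=\tfrac12z^TMz+q^Tz\qquad\text{subject to}\quad z\ge0. \tag{1.2}$$

We also assume $M_{ii}=1$, which a diagonal scaling achieves whenever the diagonal is positive. Let $\mu$ and $L$ be the smallest and largest eigenvalues of $M$, so that $\mu\le1\le L\le n$. We call $f(z)-f^*$ the *error*, where $f^*$ is the optimal value.

Splitting methods are a classical tool for (1.1) [4], and Luo and Tseng [10] proved their linear convergence. O'Leary and White [14] introduced multisplitting for linear equations. Machida, Fukushima and Ibaraki [11] carried it over to the symmetric LCP and proved subsequential convergence; see also Bai [1]. In [11], the splittings come from applying the parallel SOR method [12] to different orderings of the variables. Experiments with two orderings showed little gain, in line with the experience of Frommer and Mayer [5] with linear equations. This leaves two questions. How much can $K$ well-chosen splittings achieve? Is the answer the same for the LCP as for linear equations?

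The literature on coordinate descent provides a benchmark. For $\mu>0$, the projected Jacobi method with step $1/L$ halves the error in $O(L/\mu)$ sweeps. The general bounds for a fixed cyclic order also grow with $L$ [9, 15], even after a favorable reordering [16]. With a fresh random coordinate at every step, the work of $O(1/\mu)$ sweeps suffices in expectation [8, 17]. For unconstrained quadratics, the same order has recently been obtained with a fresh permutation at every sweep [20]. Sun and Ye [19] showed that cyclic order can be slower than random order by a factor of order $n^2$, and asked whether a deterministic variant can close the gap. Two symmetrized orders fail to do so [22]. Redrawing block partitions at each iteration is studied in [13].

We consider splittings that may depend on $M$ but are fixed before $q$ is given. This is the usual meaning of a convergence factor for linear equations. It is also what is needed when many problems with one matrix are solved in succession. Our results are the following.

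1. For every positive definite $M$ and every $K\le n$, there are $K$ triangular splittings with the sparsity of $M$ whose average halves the error in
$$O\left(\frac1\mu\left(\log^4n+\min\left\{\frac LK,\ \frac{n\log^5n}{K^2}\right\}\right)\right) \tag{1.3}$$
iterations. This holds for every $q$ and every nonnegative starting point, without a nondegeneracy assumption (Theorem 3.1). Thus about $\sqrt n$ fixed splittings reach the randomized iteration count, up to logarithms.

2. For linear equations, $O(\log n)$ splittings of the same kind halve the error in $O(\mu^{-1}\log^3n)$ iterations (Theorem 4.1).

3. For the LCP, $\sqrt n$ cannot be replaced by a smaller power of $n$. This holds for one explicit matrix with $\mu=1/2$ and for arbitrary regular triangular splittings. The scalar weights may be adaptive and signed, provided that their absolute sum is bounded and that they preserve feasibility and descent. Under a damping condition and with nonnegative weights, (1.3) is optimal up to logarithms for $\mu\le1/2$ and $K\le\min\{L,\sqrt n\}$ (Section 5).

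The gap arises because an LCP contains a linear system for each principal submatrix of $M$, and the same splittings must handle all of them.

Some ingredients are borrowed. The dyadic decomposition of a triangular matrix is a classical way to estimate its norm [7, 15]; here it is built into the splitting. We compare an iteration with a proximal step, and a Moreau envelope is also used in [20]. Lemma 2.2 is a standard localization argument [2], and formula (3.8) is that of Rockafellar and Uryasev [18].

Section 2 recalls the method and the probabilistic tools. Section 3 constructs the splittings and proves (1.3). Section 4 applies them to linear equations. Section 5 contains the lower bounds, and Section 6 discusses their scope.

## 2 Multisplitting Method for the Symmetric LCP

A *splitting* $(B,C)$ satisfies $M=B+C$. It is *regular* if $d^T(B-C)d>0$ for all $d\ne0$. In that case $B$ is positive definite, so every LCP with matrix $B$ has a unique solution. We call the splitting *triangular* if $B$ is lower triangular after some reordering of the variables. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, and $\|d\|_M^2=d^TMd$.

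Let $(B_k,C_k)$, $k=1,\dots,K$, be regular splittings. With scalar weights, the method of [11] is as follows.

**Algorithm 2.1 (Multisplitting method for LCP$(q,M)$)**

**Step 1.** Take $z(0)\ge0$ and put $t:=0$.

**Step 2.** For each $k$, compute the solution $y_k(t)$ of LCP$(C_kz(t)+q,B_k)$.

**Step 3.** Choose real weights $\alpha_k(t)$ with sum one, and put $z(t+1)=\sum_k\alpha_k(t)y_k(t)$. Increase $t$ by one and go to Step 2.

As in [11], we always impose the following condition. By convexity, it holds automatically for nonnegative weights.

**Assumption 2.1** *For every $t$, we have $z(t+1)\ge0$ and $f(z(t+1))\le\max_kf(y_k(t))$.*

We need the usual descent inequality [4, Lemma 5.3.2] in the form of an identity.

**Lemma 2.1** *Let $z\ge0$ and let $y$ solve* LCP$(Cz+q,B)$. *Put $g=Mz+q$, $d=y-z$ and $r=g+Bd$. Then $r\ge0$, $r_id_i=-r_iz_i$ for all $i$, and*

$$f(z)-f(y)=r^Tz+\tfrac12d^T(B-C)d. \tag{2.1}$$

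**Proof.** Since $r=By+Cz+q$, we have $r\ge0$ and $r_iy_i=0$. Substitute $g=r-Bd$ in $f(z)-f(y)=-g^Td-\frac12d^TMd$. □

We use three published inequalities. All random variables in this paper take finitely many values, so suprema over families of functions may be restricted to countable dense subfamilies.

**Theorem 2.1** [21, Theorem 1.1] *Let $Y$ be a sum of independent positive semidefinite random matrices of order $N$, each with largest eigenvalue at most $R$. Let $a$ and $b$ be the smallest and largest eigenvalues of $\mathbb EY$. Then*

$$\Pr[\lambda_{\min}(Y)\le a/2]\le Ne^{-a/(8R)},\qquad \Pr[\lambda_{\max}(Y)\ge\tau]\le N2^{-\tau/R}\quad(\tau\ge6b).$$

**Theorem 2.2** (Symmetrization and contraction; see [3, Chapter 11]) *Let $X_i$ be independent random variables, and let $\varepsilon_i$ be uniform signs, independent of each other and of the $X_i$. Let $s_i(W,\cdot)$ be uniformly bounded real functions indexed by $W$, and let $\chi_i:R\to R$ be 1-Lipschitz. Then*

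$$\mathbb E\sup_W\sum_i\big[\mathbb E\chi_i(s_i(W,X_i))-\chi_i(s_i(W,X_i))\big]\le2\,\mathbb E\sup_W\sum_i\varepsilon_is_i(W,X_i).$$

**Theorem 2.3** [6, Theorem 1.1] *Let $X_j$ be independent. Let $Z=\sup_F\sum_jF_j(X_j)$, where $F=(F_j)$ ranges over a countable family with $|F_j|\le1$, $\mathbb EF_j(X_j)=0$ and $\sum_j\operatorname{Var}F_j(X_j)\le V$. Then, for $x>0$,*

$$\Pr[Z\ge\mathbb EZ+x]\le\exp\left(-\frac{x^2}{2(V+2\mathbb EZ)+3x}\right).$$

**Lemma 2.2** *Let $X_j$ be independent, and let $\mathcal F$ be a family of tuples $F=(F_j)$ of functions with values in $[0,1]$. Suppose that $\mathcal F$ contains the zero tuple. Write $\bar F=\sum_j\mathbb EF_j(X_j)$ and $\hat F=\sum_jF_j(X_j)$. If $r>0$ and $r\ge4\,\mathbb E\sup_{\mathcal F}(\bar F-\hat F)$, then with probability at least $1-e^{-r/60}$,*

$$\bar F-2\hat F\le r\qquad\text{for all }F\in\mathcal F.$$

**Proof.** Multiply each $F$ with $\bar F>r$ by $r/\bar F$. Let $Z$ be the supremum of $\bar F-\hat F$ over the resulting family. Then $\mathbb EZ\le r/4$, and each member has total variance at most $r$. Theorem 2.3 with $x=r/4$ gives $\Pr[Z\ge r/2]\le e^{-r/60}$.

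If $Z<r/2$, every original $F$ with $\bar F>r$ satisfies $\bar F-\hat F<\bar F/2$, so $\bar F-2\hat F<0$. When $\bar F\le r$, the claim follows from $\hat F\ge0$. □

## 3 A Dyadic Multisplitting Method

In this section, we construct the splittings and prove the upper bound. Put $h=\lceil5\log_2n\rceil$.

**Definition 3.1** *Give each index $i$ a label $x_i\in\{0,1\}^h$. Write $j\prec i$ if $x_j$ precedes $x_i$ lexicographically, with ties broken by index. Let $p_{ij}$ be the length of the longest common prefix of $x_i$ and $x_j$, truncated at $h-1$. The* dyadic splitting *$(B,M-B)$ is given by*

$$B_{ij}=\begin{cases}h&\text{if }j=i,\\(p_{ij}+1)M_{ij}&\text{if }j\prec i,\\0&\text{otherwise.}\end{cases}$$

Its subproblem is solved by one forward sweep, as in SOR:

$$y_i=\max\Big\{0,\ z_i-h^{-1}\Big(g_i+\sum_{j\prec i}B_{ij}(y_j-z_j)\Big)\Big\}.$$

The strictly triangular part of $B$ is the sum of those used by parallel SOR [12] for nested partitions into $1,2,4,\dots$ blocks.

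Let $M^{(l)}$ retain the entries $M_{ij}$ for which $x_i$ and $x_j$ agree in their first $l$ bits, and be zero elsewhere. Each $M^{(l)}$ is positive semidefinite, and $M^{(0)}=M$. Comparing entries gives $B+B^T=hI+\sum_{l=0}^{h-1}M^{(l)}$. Hence

$$d^T(B-C)d=h\|d\|^2+\sum_{l=1}^{h-1}d^TM^{(l)}d. \tag{3.1}$$

In particular, the splitting is regular. For ordinary SOR the corresponding expression is only a multiple of $\|d\|^2$. The extra terms in (3.1) control the movement over every dyadic part of the sweep.

From now on $1\le K\le n$. We take $K$ dyadic splittings whose labels $x_{ik}$ are independent and uniform on $\{0,1\}^h$. They are drawn once and then kept.

Choose unit vectors $a_i\in R^n$ with $M_{ij}=a_i^Ta_j$. Let $\mathcal W$ be the set of binary words of lengths $0,\dots,h-1$. For $x\in\{0,1\}^h$, define $\psi(x)\in R^{\mathcal W}$ by

$$\psi_w(x)=\begin{cases}|w|+1&\text{if }x\text{ begins with }w1,\\0&\text{otherwise.}\end{cases}$$

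Let $\bar\psi$ be the mean of $\psi(x)$ for uniform $x$. Then

$$\|\psi(x)\|^2\le h^3,\qquad \mathbb E(c^T\psi(x))^2\le6\|c\|^2\quad(c\in R^{\mathcal W}),\qquad\|\bar\psi\|^2\le6. \tag{3.2}$$

The first bound is immediate. For the second, let $c^{(l)}$ be the part of $c$ on words of length $l-1$. Its contribution to $c^T\psi(x)$ has mean square $l^22^{-l}\|c^{(l)}\|^2$. The triangle and Cauchy–Schwarz inequalities now apply, with $\sum_{l\ge1} l^22^{-l}=6$. The third bound follows from the second with $c=\bar\psi$.

We measure progress against the gain of an exact proximal step,

$$\Delta_\lambda(z)=f(z)-\min_{y\ge0}\Big\{f(y)+\frac\lambda2\|y-z\|^2\Big\}.$$

For given $q$ and $z\ge0$, put $g=Mz+q$ and

$$\varphi_i(s)=\max_{\eta\ge-z_i}\Big\{-(g_i+s)\eta-\frac h2\eta^2\Big\}.$$

Each $\varphi_i$ is convex and nonnegative.

We now give three lemmas. The first describes a sweep by a matrix whose norm is bounded by the decrease in $f$. The other two hold for all such matrices at once and do not involve $q$ or $z$.

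**Lemma 3.1** *Consider a dyadic splitting with distinct labels. Let $y$ be as in Lemma 2.1, and put $\delta=f(z)-f(y)$. There is a matrix $W\in R^{n\times\mathcal W}$ such that the numbers $s_i=a_i^TW\psi(x_i)$ satisfy*

$$(Bd)_i=hd_i+s_i,\qquad\|W\|^2\le d^T(B-C)d\le2\delta,\qquad\sum_i\varphi_i(s_i)\le\delta. \tag{3.3}$$

**Proof.** For a word $w$, let $u_w$ be the sum of $d_ja_j$ over the indices whose labels begin with $w$. Let column $w$ of $W$ be $u_{w0}$.

The relation $j\prec i$ holds exactly when, for some word $w$, the label $x_j$ begins with $w0$ and $x_i$ begins with $w1$. This word is unique, and $p_{ij}=|w|$. This proves the first identity.

Next, $d^TM^{(l)}d=\sum_{|w|=l}\|u_w\|^2$, and $M^{(h)}=I$ because the labels are distinct. Thus (3.1) and (2.1) give the bounds on $\|W\|^2$.

Finally, $r_i=g_i+s_i+hd_i\ge0$ and $r_i(z_i+d_i)=0$. So $\eta=d_i$ attains the maximum defining $\varphi_i(s_i)$, and

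$$\varphi_i(s_i)=r_iz_i+\frac h2d_i^2.$$

Summing and using (2.1) and (3.1) proves the last inequality. □

For arbitrary matrices $W_1,\dots,W_K\in R^{n\times\mathcal W}$, write

$$s_{ik}=a_i^TW_k\psi(x_{ik}),\qquad\rho^2=\frac1K\sum_k\|W_k\|^2.$$

**Definition 3.2** *The labels are* $\lambda$-representative *if, for all $W_1,\dots,W_K$, there are a vector $v\in R^n$ and numbers $\theta_{ik}\in[0,4/K]$ such that $\sum_k\theta_{ik}=1$ for every $i$, and*

$$\|v\|^2\le12\rho^2,\qquad\sum_i\Big(a_i^Tv-\sum_k\theta_{ik}s_{ik}\Big)^2\le\lambda\rho^2. \tag{3.4}$$

The numbers $\theta_{ik}$ occur only in the analysis. They are not the weights of the algorithm.

**Lemma 3.2** *With probability at least $1-2^{-h}$, the labels are $\lambda$-representative for $\lambda=6h^4+36L/K$.*

**Proof.** Take $\theta_{ik}=1/K$ and $v=K^{-1}\sum_kW_k\bar\psi$. Then $\|v\|^2\le6\rho^2$. Regard

$$\mathbf W=(W_k)_k\qquad\text{and}\qquad\mathbf R_i=\big(a_i(\bar\psi-\psi(x_{ik}))^T\big)_k$$

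as vectors in a Euclidean space of dimension at most $nK2^h\le4^h$. The sum in (3.4) equals

$$K^{-2}\sum_i\langle\mathbf R_i,\mathbf W\rangle^2. \tag{3.5}$$

The $\mathbf R_i$ are independent. Since $\psi$ and $\bar\psi$ are nonnegative, $\|\mathbf R_i\|^2\le2Kh^3$. The $K$ components of $\mathbf R_i$ are independent and centered. Hence, for fixed $\mathbf W$, (3.2) gives

$$\sum_i\mathbb E\langle\mathbf R_i,\mathbf W\rangle^2\le6\sum_{k}\sum_i\|W_k^Ta_i\|^2\le6L\|\mathbf W\|^2. \tag{3.6}$$

By Theorem 2.1, the largest eigenvalue of $\sum_i\mathbf R_i\mathbf R_i^T$ is at most $36L+6Kh^4$, except with probability at most $4^h2^{-3h}$. As $\|\mathbf W\|^2=K\rho^2$, this bounds (3.5) for every $\mathbf W$. □

The next lemma is the main step. It lets $\theta_{ik}$ depend on $i$, and thereby improves $n/K$ to $n/K^2$.

**Lemma 3.3** *With probability at least $1-2^{1-h}$, the labels are $\lambda$-representative for $\lambda=1024h^4+10^6h^5n/K^2$.*

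**Proof.** Put $b=\sqrt{2h^3}$. Then $|a_i^TW\psi(x)|\le b$ whenever $\|W\|^2\le2$. We first define the good event.

Fix a set $I$ of $s\ge1$ indices. For $i\in I$, fix signs $\sigma_i$ and thresholds $\tau_i$ in the grid $\{bj/K:j=-K,\dots,K\}$. Consider all tuples of functions

$$F_{ik}(x)=\begin{cases}\big(\sigma_ia_i^TW_k\psi(x)-\tau_i\big)_+&\text{if }k\in\mathcal K,\\0&\text{otherwise,}\end{cases}\qquad i\in I,\quad 1\le k\le K,$$

where $\mathcal K\subseteq\{1,\dots,K\}$ is arbitrary and $\|W_k\|^2\le2$ for $k\in\mathcal K$. Their values lie in $[0,2b]$. Put

$$\bar F=\sum_{i,k}2^{-h}\sum_xF_{ik}(x),\qquad\hat F=\sum_{i,k}F_{ik}(x_{ik}).$$

The supremum of $\bar F-\hat F$ separates over $k$. Omitting $k$ from $\mathcal K$ contributes zero, as does the choice $W_k=0$. Therefore Theorem 2.2 gives

$$\mathbb E\sup(\bar F-\hat F)\le2\sqrt2\sum_k\mathbb E\Big\|\sum_{i\in I}\varepsilon_ia_i\psi(x_{ik})^T\Big\|\le2bK\sqrt s.$$

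Apply Lemma 2.2 to the functions $F_{ik}/(2b)$ with $r=4K\sqrt s+120hs$. Except with probability at most $e^{-2hs}$, all these tuples satisfy

$$\bar F-2\hat F\le2b\,(4K\sqrt s+120hs). \tag{3.7}$$

For given $s$, there are at most $(2n(2K+1))^s\le(6n^2)^s\le2^{hs}$ choices of $I,\sigma,\tau$. Thus (3.7) holds for all choices, except with probability at most $\sum_{s\ge1}2^{hs}e^{-2hs}\le2^{1-h}$. Assume from now on that it does.

Let $W_1,\dots,W_K$ be arbitrary. The case $\rho=0$ is trivial, so by scaling we may assume $\rho=1$. Let $\mathcal K=\{k:\|W_k\|^2\le2\}$ and $K'=|\mathcal K|$. Then $K'\ge K/2$. Put

$$v=\frac1{K'}\sum_{k\in\mathcal K}W_k\bar\psi,$$

so that $\|v\|^2\le12$.

For each $i$, consider the values $\sum_{k\in\mathcal K}\theta_ks_{ik}$ with $0\le\theta_k\le2/K'$ and $\sum_{k\in\mathcal K}\theta_k=1$. They form a closed interval. Let $e_i$ be the distance from $a_i^Tv$ to this interval. Since $2/K'\le4/K$, it suffices to bound $\sum_ie_i^2$.

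By linear programming duality, for either sign $\sigma$,

$$\max_\theta\sum_{k\in\mathcal K}\theta_k\sigma s_{ik}=\min_\tau\Big\{\tau+\frac2{K'}\sum_{k\in\mathcal K}(\sigma s_{ik}-\tau)_+\Big\}. \tag{3.8}$$

The minimum is attained at one of the numbers $\sigma s_{ik}$, hence in $[-b,b]$.

Suppose $e_i>0$. Take $\sigma_i=1$ if $a_i^Tv$ lies above the interval, and $\sigma_i=-1$ otherwise. Round a minimizer in (3.8) upward to a grid point $\tau_i$. Then

$$e_i\le\frac bK+(\sigma_ia_i^Tv-\tau_i)-\frac2{K'}\sum_{k\in\mathcal K}(\sigma_is_{ik}-\tau_i)_+.$$

By the definition of $v$,

$$\sigma_ia_i^Tv-\tau_i\le\frac1{K'}\sum_{k\in\mathcal K}2^{-h}\sum_x\big(\sigma_ia_i^TW_k\psi(x)-\tau_i\big)_+.$$

Sum over any set $I$ of $s$ indices with $e_i>0$, and use (3.7). We obtain

$$\sum_{i\in I}e_i\le\frac{sb}K+\frac{\bar F-2\hat F}{K'}\le b\Big(16\sqrt s+\frac{481hs}K\Big).$$

Consequently, the $s$-th largest $e_i$ is at most $b(16/\sqrt s+481h/K)$. Since $\sum_{s\le n}1/s\le h$, it follows that

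$$\sum_ie_i^2\le4h^3\Big(256h+\frac{481^2h^2n}{K^2}\Big)\le1024h^4+\frac{10^6h^5n}{K^2}.\qquad\square$$

We can now prove the main convergence theorem. It applies to any weights for which

$$f(z(t+1))\le\frac1K\sum_kf(y_k(t)). \tag{3.9}$$

This includes three of the rules proposed in [11]: equal weights, selection of the best $y_k(t)$, and minimization of $f$ over the weights.

**Theorem 3.1** *Let $M$ be positive semidefinite with unit diagonal, let $1\le K\le n$, and put*

$$\Lambda=1025h^4+\min\Big\{\frac{36L}K,\ \frac{10^6h^5n}{K^2}\Big\}.$$

*With probability at least $1-n^{-2}$, the $K$ random dyadic splittings have the following property. For every $q$, every $z(0)\ge0$ and all weights satisfying Assumption 2.1 and (3.9),*

$$f(z(t))-f(z(t+1))\ge\tfrac1{17}\Delta_\Lambda(z(t))\qquad(t\ge0). \tag{3.10}$$

*In particular, if $\mu>0$, then*

$$f(z(t))-f^*\le\Big(1-\frac{\mu}{17(\mu+\Lambda)}\Big)^t\big(f(z(0))-f^*\big). \tag{3.11}$$

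**Proof.** Put $\lambda=\Lambda-h$. The probability that some splitting has two equal labels is at most $K\binom n22^{-h}\le n^{-2}/2$. Also $3\cdot2^{-h}\le n^{-2}/2$. By Lemmas 3.2 and 3.3, with probability at least $1-n^{-2}$, the labels are distinct within each splitting and are $\lambda$-representative. Fix such labels.

Let $z=z(t)$ and $G=K^{-1}\sum_k(f(z)-f(y_k(t)))$. Take the matrices $W_k$ from Lemma 3.1, so that $\rho^2\le2G$. Take $v$ and $\theta_{ik}$ from Definition 3.2, and put

$$m_i=\sum_k\theta_{ik}s_{ik},\qquad \epsilon_i=a_i^Tv-m_i.$$

For any $d\ge-z$, we have $-\frac12d^TMd\le\frac12\|v\|^2-\sum_id_ia_i^Tv$. Hence

$$\begin{aligned}f(z)-f(z+d)-\frac\Lambda2\|d\|^2&\le\frac12\|v\|^2+\sum_i\Big[-(g_i+m_i)d_i-\frac h2d_i^2\Big]+\sum_i\Big[-\epsilon_id_i-\frac\lambda2d_i^2\Big]\\&\le\frac12\|v\|^2+\sum_i\varphi_i(m_i)+\frac1{2\lambda}\sum_i\epsilon_i^2.\end{aligned}$$

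The $\varphi_i$ are convex and nonnegative, so (3.3) gives

$$\sum_i\varphi_i(m_i)\le\frac4K\sum_{i,k}\varphi_i(s_{ik})\le4G.$$

By (3.4), the other two terms are at most $12G$ and $G$. Therefore $\Delta_\Lambda(z)\le17G$, and (3.9) yields (3.10).

Now let $\mu>0$ and let $z^*$ be the solution. Put $\gamma=\mu/(\mu+\Lambda)$ and $y=z+\gamma(z^*-z)$. Then

$$f(y)\le f(z)-\gamma(f(z)-f^*)-\tfrac12\gamma(1-\gamma)\mu\|z-z^*\|^2.$$

Since $(1-\gamma)\mu=\gamma\Lambda$, this gives $\Delta_\Lambda(z)\ge\gamma(f(z)-f^*)$. Hence (3.11) holds. □

The good event depends only on $M$ and the labels. Thus $q$ and $z(0)$ may be chosen with full knowledge of the splittings.

## 4 An Application to Linear Equations

In this section, we apply the same splittings to $Mz+q=0$. The iteration with equal weights is

$$z(t+1)=z(t)-\frac1K\sum_kB_k^{-1}(Mz(t)+q). \tag{4.1}$$

Here $f^*$ denotes the unconstrained minimum of $f$.

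**Theorem 4.1** *Let $M$ be positive definite with unit diagonal, and let $224\ln n\le K\le n$. With probability at least $1-n^{-2}$, the iteration (4.1) with random dyadic splittings satisfies*

$$f(z(t+1))-f^*\le\Big(1-\frac\mu{28(\mu+h^3)}\Big)\big(f(z(t))-f^*\big)$$

*for all $q$, $z(0)$ and $t$.*

**Proof.** Put $H=M+h^3I$. Let $\Gamma_k$ be the Gram matrix of the matrices $a_i\psi(x_{ik})^T$, $i=1,\dots,n$. By (3.2),

$$\mathbb E\Gamma_k=\|\bar\psi\|^2M+\big(\mathbb E\|\psi\|^2-\|\bar\psi\|^2\big)I\preceq6H.$$

The matrices $Y_k=H^{1/2}(H+\Gamma_k)^{-1}H^{1/2}$ are independent and satisfy $0\preceq Y_k\preceq I$. Since matrix inversion is operator convex, $\mathbb EY_k\succeq I/7$. By Theorem 2.1, except with probability at most $ne^{-K/56}\le n^{-3}$,

$$\frac1K\sum_k(H+\Gamma_k)^{-1}\succeq\frac1{14}H^{-1}. \tag{4.2}$$

Thus, with probability at least $1-n^{-2}$, (4.2) holds and the labels within each splitting are distinct.

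Fix $z$ and $k$. Put $g=Mz+q$, $d=-B_k^{-1}g$ and

$$\delta_k=f(z)-f(z+d)=\tfrac12d^T(B_k-C_k)d.$$

The construction of $W$ in Lemma 3.1 applies to any vector $d$. It gives

$$-g_i=hd_i+a_i^TW\psi(x_{ik}),\qquad h\|d\|^2+\|W\|^2\le4\delta_k.$$

By the Cauchy–Schwarz inequality, every $\xi\in R^n$ satisfies

$$(\xi^Tg)^2\le4\delta_k\,\xi^T(hI+\Gamma_k)\xi\le4\delta_k\,\xi^T(H+\Gamma_k)\xi.$$

Taking $\xi=(H+\Gamma_k)^{-1}g$ yields $\delta_k\ge\frac14g^T(H+\Gamma_k)^{-1}g$. By convexity and (4.2), one iteration decreases $f$ by at least

$$\frac1{56}g^TH^{-1}g\ge\frac{\mu}{56(\mu+h^3)}g^TM^{-1}g=\frac{\mu}{28(\mu+h^3)}(f(z)-f^*).\qquad\square$$

## 5 Lower Bounds

In this section, we show that Theorem 4.1 has no counterpart for the LCP. For an index set $I$, let $d^I$ agree with $d$ on $I$ and vanish elsewhere. A *bisection* is a partition $(I,J)$ of $\{1,\dots,n\}$ with $|I|,|J|\le2n/3$.

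**Definition 5.1** *A regular splitting $(B,C)$ is* decomposable *if $B_{IJ}=0$ for some bisection $(I,J)$. For $\theta>0$, it is* $\theta$-damped *if, for some bisection $(I,J)$,*

$$d^T(B-C)d\ge\theta\big(\|d^I\|_M^2+\|d^J\|_M^2\big)\qquad\text{for all }d. \tag{5.1}$$

The subproblem of a decomposable splitting reduces to two successive problems of order at most $2n/3$. Every regular triangular splitting is decomposable, whatever its entries. This covers Jacobi, Gauss–Seidel, SOR and the permuted parallel SOR splittings of [11], whenever they are regular.

For positive definite $M$, block SOR on a bisection with $0<\omega<2$ is decomposable and $(2/\omega-1)$-damped. By (3.1), a dyadic splitting is 1-damped whenever the first bits of its labels define a bisection.

We now define the hard matrix. Let $2\le m\le n$ and $0<\mu\le1/2$. Divide the indices into $m$ classes whose sizes differ by at most one. These sizes lie between $n/(2m)$ and $2n/m$. Define $M=M(n,m,\mu)$ by

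$$M_{ij}=\begin{cases}1&\text{if }i=j,\\1-\mu&\text{if }i\ne j\text{ lie in the same class,}\\-(1-\mu)/(m-1)&\text{otherwise.}\end{cases}$$

Let $T_c(d)$ be the sum of the components of $d$ in class $c$, and let $\mathbf 1$ be the vector of ones. Then

$$\|d\|_M^2=\mu\|d\|^2+(1-\mu)\frac m{m-1}\sum_{c=1}^m\Big(T_c(d)-\frac{\mathbf 1^Td}m\Big)^2. \tag{5.2}$$

Hence the smallest eigenvalue is $\mu$, and the largest is at most $4n/m$.

By (5.2), a large increase in $\mathbf 1^Tz$ is cheap only if all classes take part. We will use $q$ to hold certain variables at zero, so that each part of each bisection misses some classes.

**Lemma 5.1** *Let $m\ge20K$, and let $(I_k,J_k)$, $k=1,\dots,K$, be bisections. There is an index set $S$ such that*

(a) *$S$ contains at least $n/(12m)$ indices of every class;*

(b) *if $d$ is supported on one of the sets $S\cap I_k$ or $S\cap J_k$, then $(\mathbf 1^Td)^2\le80mK\|d\|_M^2$.*

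**Proof.** Let $P$ be one of the $2K$ parts. Call a class *light* for $P$ if at most $5/6$ of its indices lie in $P$. The other classes contain at most $\frac65|P|\le4n/5$ indices in total. Hence at least $m/10$ classes are light.

Put $w=\lfloor m/(20K)\rfloor$, so that $w\ge m/(40K)$ and $2Kw\le m/10$. Going through the parts in turn, assign $w$ light classes to each, using no class twice. For every part $P$, delete the indices of $P$ that belong to its assigned classes. Let $S$ be the set of remaining indices. Every class keeps at least one sixth of its indices, which proves (a).

A vector $d$ as in (b) has $T_c(d)=0$ for at least $w$ classes. By (5.2), $\|d\|_M^2\ge\frac w2(\mathbf 1^Td/m)^2$, which proves (b). □

**Theorem 5.1** *Let $20K\le m\le n$, $0<\mu\le1/2$ and $M=M(n,m,\mu)$. Let $K$ splittings of $M$ be given that are all decomposable, or all $\theta$-damped. In either case there is a vector $q$ with the following property. Suppose that Algorithm 2.1 starts at $z(0)=0$, satisfies Assumption 2.1, and has at most half its initial error at iteration $T$.*

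(a) *In the decomposable case, if $\sum_k|\alpha_k(t)|\le A$ for all $t$, then*

$$T\ge\frac1{500A}\sqrt{\frac n{\mu mK}}.$$

(b) *In the damped case, if all weights are nonnegative, then*

$$T\ge\frac{\theta}{30720}\cdot\frac n{\mu mK}.$$

*The weights may depend on $q$ and on all the iterates.*

**Proof.** Apply Lemma 5.1 to the bisections supplied by Definition 5.1. Put $q_i=-1$ for $i\in S$. For $i\notin S$, choose

$$q_i>\frac{2\sqrt n}\mu\max_k(\|B_k\|+\|C_k\|).$$

For every $x\ge0$, we have

$$f(x)\ge\frac\mu2\|x\|^2-\mathbf 1^Tx. \tag{5.3}$$

By Lemma 2.1 and Assumption 2.1, all $z(t)$ and $y_k(t)$ belong to the level set

$$\Omega=\{x\ge0:f(x)\le0\}.$$

By (5.3), they have norm at most $2\sqrt n/\mu$. Therefore $(B_ky_k(t)+C_kz(t)+q)_i>0$ for $i\notin S$. By complementarity, every $y_k(t)$ is supported on $S$, and hence so is every $z(t)$.

The initial error is $E=-f^*$. To estimate it, spread a total mass $\beta/m$ uniformly over the indices of $S$ in each class. By (5.2) and Lemma 5.1(a), the resulting point has objective value at most $6\mu\beta^2/n-\beta$. Minimizing over $\beta$ gives

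$$E\ge\frac n{24\mu}. \tag{5.4}$$

Moreover, $f(z(T))\le-E/2$, so (5.3) implies

$$\mathbf 1^Tz(T)\ge E/2. \tag{5.5}$$

It remains to bound the growth of $\mathbf 1^Tz(t)$. Fix $t$ and $k$, omit these indices, and use the notation of Lemma 2.1. Lemma 5.1(b) gives

$$|\mathbf 1^Td|\le\sqrt{80mK}\,\big(\|d^I\|_M+\|d^J\|_M\big). \tag{5.6}$$

Consider (a). Since $B_{IJ}=0$, we have $r_i=(g+Bd^I)_i$ for $i\in I$. The calculation in Lemma 2.1 then gives

$$f(z)-f(z+d^I)=\sum_{i\in I}r_iz_i+\tfrac12(d^I)^T(B-C)d^I\ge0.$$

Also $z+d^I\ge0$. Thus $z$, $z+d^I$ and $z+d$ all lie in $\Omega$.

Every $x\in\Omega$ satisfies $\frac12\|x-z^*\|_M^2\le f(x)-f^*\le E$. Hence $\|d^I\|_M$ and $\|d^J\|_M$ are both at most $2\sqrt{2E}$. By (5.6),

$$\mathbf 1^Tz(T)\le4AT\sqrt{160mKE}.$$

Together with (5.4) and (5.5), this proves (a), because $8\sqrt{160\cdot24}<500$.

Consider (b). From (5.6), (5.1) and (2.1),

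$$(\mathbf 1^Td)^2\le\frac{320mK}\theta\big(f(z)-f(y)\big).$$

The square and $f$ are both convex, so the same inequality holds with $y=z(t+1)$ and $d=z(t+1)-z(t)$. Summing over $t$ and applying the Cauchy–Schwarz inequality, we obtain

$$(\mathbf 1^Tz(T))^2\le\frac{320mK}{\theta}\,TE.$$

Now (b) follows from (5.4) and (5.5). □

We draw three consequences. The first locates the threshold for the number of splittings.

**Corollary 5.1** *Let $n$ be sufficiently large.*

(a) *Every $M$ with unit diagonal and $\mu\ge1/2$ has $O(\log n)$ regular triangular splittings whose average halves the error of every system $Mz+q=0$ in $O(\log^3n)$ iterations.*

(b) *Every such $M$ has $\lceil\sqrt n\rceil$ regular triangular splittings whose average halves the error of every* LCP$(q,M)$ *in $O(\log^5n)$ iterations.*

(c) *Let $M=M(n,\lfloor\sqrt n\rfloor,1/2)$. Suppose that $K$ decomposable splittings halve the error of every* LCP$(q,M)$ *within $T$ iterations from the origin, with weights as in Theorem 5.1(a). Then $K\ge c\sqrt n/(AT)^2$, where $c>0$ is an absolute constant.*

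**Proof.** Parts (a) and (b) follow from Theorems 4.1 and 3.1. For (c), apply Theorem 5.1(a) if $20K\le\lfloor\sqrt n\rfloor$. Otherwise the claim follows from $AT\ge1$. □

The second consequence shows that the dependence on $K$ in Theorem 3.1 is correct for damped splittings.

**Corollary 5.2** *Let $n$ be sufficiently large, $0<\mu\le1/2$, $4\le L\le n$ and $1\le K\le\min\{L,\sqrt n\}$. Put*

$$\nu=\min\{L/K,\ n/K^2\}.$$

*For a matrix $M$, let $T(M)$ be the least number of iterations in which some $K$ fixed 1-damped splittings, with nonnegative weights, halve the error for every $q$ and every $z(0)\ge0$. Then, for absolute constants $c_1,c_2>0$,*

$$c_1\frac\nu\mu\le\max_MT(M)\le c_2\frac\nu\mu\log^5n,$$

*where $M$ ranges over the symmetric matrices of order $n$ with unit diagonal and eigenvalues in $[\mu,L]$.*

**Proof.** For the lower bound, take $m=\max\{20K,\lceil4n/L\rceil\}$. Then $m\le n$, the eigenvalues of $M(n,m,\mu)$ lie in $[\mu,L]$, and $n/(mK)\ge\nu/20$. Apply Theorem 5.1(b).

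For the upper bound, note that $\nu\ge1$. By Hoeffding's inequality, the first bits define bisections in all $K$ random dyadic splittings, except with probability at most $2Ke^{-n/18}$. Hence some choice of labels gives 1-damped splittings that satisfy (3.11). □

The last consequence concerns the question of Sun and Ye [19]. For $\mu=1/2$, randomized coordinate descent halves the expected error with the work of a constant number of sweeps. Under nonnegativity constraints, no sequence of sweeps determined by $M$ alone can do this for every $q$.

**Corollary 5.3** *Let $K=\lfloor n^{1/4}/40\rfloor\ge1$ and $M=M(n,20K,1/2)$. Fix any sequence of $K$ projected SOR sweeps, with arbitrary orderings and relaxation parameters in $(0,2)$. There is a vector $q$ for which these sweeps, started at the origin, fail to halve the error.*

**Proof.** Apply Theorem 5.1(a) with the weights that select the splittings in turn, so that $A=1$. Halving the error requires at least $\sqrt{n/10}/(500K)>K$ iterations. □

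## 6 Conclusion

We have shown that a fixed multisplitting can reach the iteration count of randomized coordinate descent for the symmetric positive definite LCP, up to logarithmic factors. For regular triangular splittings with bounded scalar weights satisfying Assumption 2.1, about $\sqrt n$ splittings are sufficient and, in the worst case, necessary. Linear equations require at most logarithmically many. Thus convergence extends from equations to complementarity problems, as shown in [11], but the efficiency of a small set of splittings does not.

The lower bounds use a right-hand side chosen after the splittings. They do not cover general diagonal weights, unbounded scalar weights or momentum. Without the damping condition, the threshold is determined, but below it our lower bound on the iteration count is only about the square root of the upper bound. Finally, the constants in Theorem 3.1 are large, and the dyadic splittings have not been tested numerically.
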